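\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathbb F}
\renewcommand{\Re}{\operatorname{Re}}

\title{Well-posedness of second-order boundary control systems on an interval: a short proof by a modified energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elghazi, Jacob and Zwart showed that a second-order port-Hamiltonian system on an interval, with invertible leading coefficient, positive definite $C^1$ energy density and full boundary control and observation, is well-posed if and only if a certain boundary matrix is invertible, and that it is then regular. We give a short time-domain proof of this theorem. Adding an explicit integral term to the energy produces one dissipation inequality, from which semigroup generation, both implications and the feedthrough term follow. Neither feedback theory nor a transfer function criterion for well-posedness is used, and the energy density need only be Lipschitz continuous.
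\end{abstract}

\section{Introduction}
Beams and other flexible structures are usually actuated and measured at their ends, which leads to boundary control systems in the sense of Fattorini \cite{Fat}. The first question about such a model is whether it is well-posed, that is, whether the final state and the $\mathrm L^2$-norm of the output are bounded in terms of the initial state and the $\mathrm L^2$-norm of the input. The abstract theory of this property is well developed \cite{JZ,Sal,Wei}, but verifying it for a given equation requires estimates of boundary values.

This article concerns the systems
\begin{equation}\label{sys}
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_2\frac{\partial^2}{\partial\zeta^2}+P_1\frac{\partial}{\partial\zeta}+P_0(\zeta)\Big)\HH(\zeta)x(\zeta,t),\qquad x(\zeta,0)=x_0(\zeta),\\
u(t)&=W_{B,1}\tau(\HH x)(t),\qquad 0=W_{B,2}\tau(\HH x)(t),\qquad y(t)=W_C\tau(\HH x)(t),
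\end{aligned}
\end{equation}
for $\zeta\in(0,1)$ and $t>0$. Here $x(\zeta,t)\in\F^n$ and $u(t),y(t)\in\F^m$, and $\tau(h)\in\F^{4n}$ is the column with entries $h(1),h'(1),h(0),h'(0)$. The matrix $P_2$ is invertible and skew-adjoint, $P_1$ is self-adjoint, $P_0$ is bounded, and $\HH$ is positive definite and Lipschitz continuous; see Assumption~\ref{ass}. Schr\"odinger and Euler--Bernoulli beam equations are of this form.

Contraction semigroups associated with \eqref{sys} were characterized in \cite{LZM}, and well-posedness of the analogous first-order systems was treated in \cite{JZ,ZLMV}. After settling the case $P_1=0$ with constant $\HH$ in \cite{EJZ25}, Elghazi, Jacob and Zwart proved the following for $\HH\in C^1$ \cite[Theorem~3.5]{EJZ}. Under full control and observation, meaning that $m=2n$ and that $u,y$ together determine $\tau(\HH x)$, the system is well-posed exactly when the square block of $W_{B,1}$ acting on the derivatives is invertible, and it is then regular. Theirs is the only earlier proof we know in this generality. It estimates the transfer function of a reference system along vertical lines, which requires a frequency-dependent bound on $(\HH x)'$. It then combines this estimate with the generation theorem for dissipative boundary conditions, Staffans' criterion for impedance passive systems \cite{Sta}, a perturbation lemma for $P_0$, Weiss' feedback theorem \cite{Wei} and an invertibility lemma.

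We prove the whole theorem (Theorem~\ref{main}) from a single inequality (Proposition~\ref{key}), obtained by integration by parts. The inequality says that, in a suitable equivalent norm and up to an exponential shift, the boundary values of $\HH x$ are damped as strongly as we wish. Every boundary condition allowed by the theorem can then be treated directly, with $P_0$ in place and with no bound on $(\HH x)'$ in the interior. Apart from basic facts on Sobolev spaces, bounded operators and linear ordinary differential equations, the only result used is the Lumer--Phillips theorem. The sufficient condition of \cite{EJZ} for $m<2n$ and their decay rate for the reference transfer function are recovered as well. Their results on exact controllability and observability are not considered here.

Our construction has several sources. Pairing the state with a weighted primitive of itself is the port-Hamiltonian form of the classical beam multiplier, used for instance in \cite{CDKP}. Augner \cite[Lemma~8.1]{Aug} used such a functional to prove exponential stability of second-order systems under smallness conditions on the coefficients, and it was recently applied to input-to-state stability in \cite{EJP}. Changing the energy so that a boundary condition becomes strictly dissipative is the idea behind Kreiss' symmetrizers \cite{Kre}. What we add is the use of an exponentially damped primitive, which makes the functional small while leaving its boundary dissipation large. From \cite{EJZ} we take the boundary variables, the affine weight, and the limit $s\to\infty$ in the proof of necessity.

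Section~\ref{sec2} collects the definitions, and Section~\ref{sec3} contains the proof. Section~\ref{sec4} illustrates it with a beam, and Section~\ref{sec5} concludes.

\medskip
\noindent\textbf{Notation.} The field $\F$ is $\mathbb R$ or $\mathbb C$, and $|\cdot|$ is the Euclidean norm or the induced matrix norm. On $\mathrm L^2((0,1);\F^n)$ we write $\langle f,g\rangle=\int_0^1g^*f\,d\zeta$, with norm $\|\cdot\|$. The Sobolev spaces of $\F^n$-valued functions on $(0,1)$ are $\mathrm H^1$ and $\mathrm H^2$. A prime is a derivative in $\zeta$, and $[f]_0^1=f(1)-f(0)$. Bounded functions are identified with multiplication operators, and $\mathcal L(\cdot)$ denotes spaces of bounded linear operators.

\section{Boundary control and observation systems}\label{sec2}
We use the same notions as \cite{EJZ}; they can be found in \cite{CZ,JZ,Wei}. Let $X,U,Y$ be Hilbert spaces, and let $\A,\BB,\CC$ be linear maps from a subspace $D(\A)\subset X$ into $X,U,Y$, respectively. Consider
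\begin{equation}\label{bcs}
\dot x(t)=\A x(t),\qquad u(t)=\BB x(t),\qquad y(t)=\CC x(t).
\end{equation}

\begin{defn}\label{def:bcs}
System \eqref{bcs} is a \emph{boundary control and observation system} if
\begin{enumerate}
\item[(i)] $A_0:=\A|_{\ker\BB}$ generates a $C_0$-semigroup on $X$;
\item[(ii)] $\BB$ has a right inverse $B:U\to D(\A)$ with $B,\A B\in\mathcal L(U,X)$;
\item[(iii)] $\CC$ is bounded on $D(A_0)$ with respect to the graph norm.
\end{enumerate}
\end{defn}

A \emph{classical solution} on $[0,T]$ consists of $x\in C^1([0,T];X)$ with values in $D(\A)$, $u\in C^2([0,T];U)$ and $y\in C([0,T];Y)$ satisfying \eqref{bcs}.

\begin{defn}
A boundary control and observation system is \emph{well-posed} if, for some $T,\kappa>0$, all classical solutions on $[0,T]$ obey
\begin{equation}\label{wp}
\|x(T)\|_X^2+\int_0^T\|y(t)\|_Y^2\,dt\le\kappa\Big(\|x(0)\|_X^2+\int_0^T\|u(t)\|_U^2\,dt\Big).
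\end{equation}
For $s$ in the resolvent set of $A_0$, the \emph{transfer function} $\G(s)$ is determined by
\[
\G(s)\BB x=\CC x,\qquad x\in\ker(s-\A).
\]
A well-posed system is \emph{regular} if $\G(s)$ converges as $s\to\infty$ along the real axis. The limit is its \emph{feedthrough term}.
\end{defn}

None of these notions changes when the norm of $X$ is replaced by an equivalent one. We will choose a norm to which the following theorem applies.

\begin{thm}[Lumer--Phillips {\cite[Chapter~1, Theorem~4.3]{Paz}}, applied to $A-\omega$]\label{LP}
Let $A$ be a densely defined operator on a Hilbert space with inner product $(\cdot,\cdot)$, and let $\omega\in\mathbb R$. If $\Re(Ax,x)\le\omega(x,x)$ on $D(A)$ and $s-A$ is surjective for some $s>\omega$, then $A$ generates a $C_0$-semigroup.
\end{thm}

\section{Analysis of well-posedness}\label{sec3}
The following hypotheses on \eqref{sys} hold throughout this section. They are those of \cite{EJZ}, with $\HH\in C^1$ relaxed to Lipschitz continuity.

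\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item $P_1,P_2\in\F^{n\times n}$ satisfy $P_1^*=P_1$ and $P_2^*=-P_2$, and $P_2$ is invertible.
\item $P_0\in\mathrm L^\infty((0,1);\F^{n\times n})$.
\item $\HH:[0,1]\to\F^{n\times n}$ is Lipschitz continuous with self-adjoint values, and $\mu I\le\HH(\zeta)\le MI$ for some $\mu,M>0$ and all $\zeta$.
\item $0<m\le2n$, and the rows of $W_{B,1},W_C\in\F^{m\times4n}$ and $W_{B,2}\in\F^{(2n-m)\times4n}$, taken together, are linearly independent.
\end{itemize}
\end{assumption}

The state space is $X=\mathrm L^2((0,1);\F^n)$. We use the norm $\|\cdot\|$, which is equivalent to the energy norm $(\frac12\langle x,\HH x\rangle)^{1/2}$. On $D(\A_e)=\{x\in X\mid h:=\HH x\in\mathrm H^2\}$ we set
\begin{gather*}
\A_ex=P_2h''+P_1h'+P_0h,\\
\BB_ex=\frac1{\sqrt2}\begin{bmatrix}P_2h'(1)+\frac12P_1h(1)\\ P_2h'(0)+\frac12P_1h(0)\end{bmatrix},\qquad
\CC_ex=\frac1{\sqrt2}\begin{bmatrix}h(1)\\-h(0)\end{bmatrix}.
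\end{gather*}
Since $P_2$ is invertible, $(\BB_ex,\CC_ex)$ is the image of $\tau(h)$ under a fixed invertible matrix. We begin with the inequality on which everything rests.

\begin{prop}\label{key}
For every $\beta>0$ there are $\omega\ge0$ and a self-adjoint $Q\in\mathcal L(X)$ with $Q\ge\frac\mu2I$ such that
\begin{equation}\label{diss}
\Re\langle\A_ex,Qx\rangle\le\omega\langle x,Qx\rangle+\beta^{-1}|\BB_ex|^2-\beta|\CC_ex|^2,\qquad x\in D(\A_e).
\end{equation}
\end{prop}

\begin{proof}
\emph{Construction of $Q$.} For $k>0$, consider the damped primitive and its adjoint,
\[
(Jx)(\zeta)=\int_0^\zeta e^{-k(\zeta-\eta)}x(\eta)\,d\eta,\qquad
(J^*x)(\zeta)=\int_\zeta^1e^{-k(\eta-\zeta)}x(\eta)\,d\eta .
\]
Young's convolution inequality gives $\|J\|\le1/k$. Moreover,
\begin{equation}\label{J}
(Jx)'=x-kJx,\qquad (J^*x)'=-x+kJ^*x,
\end{equation}
so both operators are bounded from $X$ to $\mathrm H^1$. Put
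\[
q(\zeta)=2M\beta(1-2\zeta),\qquad S=P_2^{-1}(qJ-J^*q),\qquad Q=\HH+S.
\]
As a product of two commuting skew-adjoint operators, $S$ is self-adjoint. We fix $k=8M\beta|P_2^{-1}|/\mu$. Then $\|S\|\le\mu/2$, and hence $Q\ge\frac\mu2I$.

\emph{The estimate.} Let $x\in D(\A_e)$, and write $h=\HH x$, $w=Sx$, $u_e=\BB_ex$ and $y_e=\CC_ex$. By \eqref{J},
\begin{equation}\label{w}
P_2w'=2qx+z,\qquad\text{where } z=(q'-kq)Jx-kJ^*(qx).
\end{equation}
Below, $c$ denotes constants that may depend on $\beta$ but not on $x$, and $R$ denotes any term with
\[
|R|\le c\|x\|\big(\|x\|+|u_e|+|y_e|\big).
\]
The $\mathrm H^1$-norms of $w$ and $z$, and therefore their boundary values, are bounded by $c\|x\|$. Also $|\tau(h)|\le c(|u_e|+|y_e|)$.

Since $\Re\langle P_2h',h'\rangle=0$ and $P_1^*=P_1$, integration by parts gives the usual energy balance
\begin{equation}\label{energy}
\Re\langle\A_ex,h\rangle=\Re\big[h^*(P_2h'+\tfrac12P_1h)\big]_0^1+\Re\langle P_0h,h\rangle=2\Re(y_e^*u_e)+R.
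\end{equation}
Testing with $w$ instead, and using $P_2^*=-P_2$ and \eqref{w}, we find
\begin{align*}
\langle\A_ex,w\rangle&=\langle h',P_2w'\rangle+\big[w^*(P_2h'+P_1h)\big]_0^1-\langle P_1h,w'\rangle+\langle P_0h,w\rangle\\
&=2\langle h',qx\rangle+\langle h',z\rangle+R.
\end{align*}
Here $\langle h',z\rangle=[z^*h]_0^1-\langle h,z'\rangle=R$. As $x=\HH^{-1}h$, and $q\HH^{-1}$ is Lipschitz continuous and self-adjoint, it follows that
\begin{equation}\label{mult}
\Re\langle\A_ex,w\rangle=\big[q\,h^*\HH^{-1}h\big]_0^1-\langle(q\HH^{-1})'h,h\rangle+R\le-4\beta|y_e|^2+R.
\end{equation}
The last step uses $q(0)=-q(1)=2M\beta$ and $\HH^{-1}\ge M^{-1}I$. Adding \eqref{energy} and \eqref{mult} yields
\[
\Re\langle\A_ex,Qx\rangle\le2|u_e||y_e|-4\beta|y_e|^2+R.
\]
This implies \eqref{diss}, because
\[
2|u_e||y_e|\le\tfrac1{2\beta}|u_e|^2+2\beta|y_e|^2,\qquad
|R|\le\tfrac1{2\beta}|u_e|^2+\beta|y_e|^2+c\|x\|^2,
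\]
and $\|x\|^2\le\frac2\mu\langle x,Qx\rangle$.
\end{proof}

For $s\in\F$ and $f\in X$, the equation $(s-\A_e)x=f$ is the linear ordinary differential equation
\[
h''=P_2^{-1}\big((s\HH^{-1}-P_0)h-P_1h'-f\big)
\]
with bounded coefficients. It has exactly one solution $h\in\mathrm H^2$ for each choice of $h(0)$ and $h'(0)$. Thus
\begin{equation}\label{ode}
s-\A_e\text{ is surjective, and }N_s:=\ker(s-\A_e)\text{ has dimension }2n.
\end{equation}

\begin{cor}\label{Ge}
If $\Re s$ is sufficiently large, then $\BB_e:N_s\to\F^{2n}$ is bijective. The matrix $\G_e(s):=\CC_e(\BB_e|_{N_s})^{-1}$ tends to $0$ as $\Re s\to\infty$.
\end{cor}

\begin{proof}
Let $\beta>0$. For $x\in N_s$, inequality \eqref{diss} reads
\[
(\Re s-\omega)\langle x,Qx\rangle+\beta|\CC_ex|^2\le\beta^{-1}|\BB_ex|^2 .
\]
If $\Re s>\omega$, then $\BB_e|_{N_s}$ is therefore injective, hence bijective by \eqref{ode}, and $|\G_e(s)|\le1/\beta$.
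\end{proof}

We return to \eqref{sys}. There are unique matrices $B_j,K_j,C_j$, $j=1,2$, such that for $x\in D(\A_e)$
\begin{equation}\label{BC}
\begin{aligned}
\BB x:=W_{B,1}\tau(\HH x)&=B_1\BB_ex+B_2\CC_ex,\\
W_{B,2}\tau(\HH x)&=K_1\BB_ex+K_2\CC_ex,\\
\CC x:=W_C\tau(\HH x)&=C_1\BB_ex+C_2\CC_ex.
\end{aligned}
\end{equation}
System \eqref{sys} is \eqref{bcs} with $\A$ the restriction of $\A_e$ to those $x$ for which $W_{B,2}\tau(\HH x)=0$. If $m=2n$, then $\A=\A_e$, and $\begin{bsmallmatrix}B_1&B_2\\C_1&C_2\end{bsmallmatrix}$ is invertible by Assumption~\ref{ass}. We can now prove \cite[Theorem~3.5]{EJZ}.

\begin{thm}\label{main}
Let Assumption~\ref{ass} hold with $m=2n$. Then \eqref{sys} is a well-posed boundary control and observation system if and only if $B_1$ is invertible. If so, it is regular with feedthrough term $C_1B_1^{-1}$, and in fact $\G(s)\to C_1B_1^{-1}$ as $\Re s\to\infty$.
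\end{thm}

\begin{proof}
\emph{Sufficiency.} Let $B_1$ be invertible. By \eqref{BC}, $\BB_ex$ and $\CC x$ are linear functions of $\BB x$ and $\CC_ex$, so there is $\beta>0$ with
\[
|\BB_ex|^2+|\CC x|^2\le\beta^2\big(|\BB x|^2+|\CC_ex|^2\big),\qquad x\in D(\A).
\]
For this $\beta$, Proposition~\ref{key} gives
\begin{equation}\label{scat}
\Re\langle\A x,Qx\rangle\le\omega\langle x,Qx\rangle+\beta|\BB x|^2-\beta^{-1}|\CC x|^2,\qquad x\in D(\A).
\end{equation}
Along a classical solution we therefore have
\[
\frac{d}{dt}\Big(e^{-2\omega t}\langle x(t),Qx(t)\rangle\Big)\le2e^{-2\omega t}\big(\beta|u(t)|^2-\beta^{-1}|y(t)|^2\big).
\]
Since $Q$ is bounded and $Q\ge\frac\mu2I$, integration over $[0,T]$ proves \eqref{wp}.

It remains to check Definition~\ref{def:bcs}. Fix a real $s>\omega$. By \eqref{scat}, $\BB:N_s\to\F^{2n}$ is injective, hence bijective by \eqref{ode}. Its inverse $B$ satisfies (ii). Given $f\in X$, choose $x$ with $(s-\A)x=f$. Then $x-B\BB x$ is the unique solution of this equation in $\ker\BB$, so $s-A_0$ is bijective. The domain $D(A_0)$ is dense, as it contains $\HH^{-1}C_c^\infty((0,1);\F^n)$. Now (i) follows from \eqref{scat} and Theorem~\ref{LP}, applied with the inner product $\langle\cdot,Q\,\cdot\rangle$. Finally, $D(A_0)$ is complete in the norm $\|\HH x\|_{\mathrm H^2}$, so the bounded inverse theorem gives $\|\HH x\|_{\mathrm H^2}\le c\|(s-A_0)x\|$ on $D(A_0)$. This implies (iii).

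\emph{Regularity.} Let $\Re s$ be large and $v\in\F^{2n}$. By Corollary~\ref{Ge} there is a unique $x\in N_s$ with $\BB_ex=v$, and, whether or not $B_1$ is invertible,
\begin{equation}\label{exp}
\BB x=(B_1+B_2\G_e(s))v,\qquad\CC x=(C_1+C_2\G_e(s))v.
\end{equation}
If $B_1$ is invertible, we conclude that
\[
\G(s)=(C_1+C_2\G_e(s))(B_1+B_2\G_e(s))^{-1}\longrightarrow C_1B_1^{-1}\qquad\text{as }\Re s\to\infty.
\]

\emph{Necessity.} Suppose that \eqref{wp} holds, and let $s$ be real and so large that also $e^{2sT}\ge\kappa$. For $x$ as in \eqref{exp}, inequality \eqref{wp} applied to the classical solution $t\mapsto e^{st}x$ gives $|\CC x|^2\le\kappa|\BB x|^2$. Letting $s\to\infty$ with $v$ fixed, we obtain $|C_1v|^2\le\kappa|B_1v|^2$. Thus $B_1v=0$ forces $C_1v=0$, and then $v=0$ because $\begin{bsmallmatrix}B_1&B_2\\C_1&C_2\end{bsmallmatrix}$ is invertible. Hence the square matrix $B_1$ is invertible.
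\end{proof}

The sufficient condition \cite[Corollary~3.6]{EJZ} for fewer inputs is an immediate consequence.

\begin{cor}
Let Assumption~\ref{ass} hold with $0<m\le2n$. If $\begin{bsmallmatrix}K_1\\B_1\end{bsmallmatrix}$ is invertible, then \eqref{sys} is a well-posed and regular boundary control and observation system, with feedthrough term $C_1\begin{bsmallmatrix}K_1\\B_1\end{bsmallmatrix}^{-1}\begin{bsmallmatrix}0\\I\end{bsmallmatrix}$.
\end{cor}

\begin{proof}
The proofs of sufficiency and regularity used neither the number of rows nor the rank of $W_C$. Apply them to the input $\begin{bsmallmatrix}W_{B,2}\\W_{B,1}\end{bsmallmatrix}\tau(\HH x)$, and then set its first $2n-m$ components equal to zero. This does not change $A_0$.
\end{proof}

\begin{remark}
Split $W_{B,1}=[W_1\ W_2\ W_3\ W_4]$ according to the four entries of $\tau$. Taking $\CC_ex=0$ in \eqref{BC} shows that $B_1=\sqrt2\,[W_2P_2^{-1}\ \ W_4P_2^{-1}]$. For $m=2n$, the condition of Theorem~\ref{main} is therefore the invertibility of $[W_2\ W_4]$, as stated in the introduction.
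\end{remark}

\begin{remark}
No decay rate for $\G_e$ was needed, but the rate in \cite[Theorem~3.4]{EJZ} follows by keeping track of $\beta$ in Proposition~\ref{key}. Let $\beta\ge1$, and let $c$ now be independent of $\beta$. Recall that $k$ and $q$ are proportional to $\beta$. We have $\|Jx\|\le k^{-1}\|x\|$, $\|Jx\|_\infty\le k^{-1/2}\|x\|$ and $\|(Jx)'\|\le2\|x\|$, and likewise for $J^*$. Hence
\[
\|w\|+\beta^{-1/2}\|w\|_\infty+\beta^{-1}\|w'\|+\beta^{-3/2}\|z\|_\infty+\beta^{-2}\|z'\|\le c\|x\|.
\]
All remainders in that proof thus satisfy
\[
|R|\le c\beta\|x\|\big(\beta\|x\|+\beta^{-1/2}|u_e|+\beta^{1/2}|y_e|\big),
\]
and one may take $\omega=c_0\beta^2$ with a fixed $c_0>0$. Choosing $\beta^2=\Re s/(2c_0)$ in the proof of Corollary~\ref{Ge} gives $|\G_e(s)|\le\sqrt{2c_0/\Re s}$ for $\Re s\ge2c_0$.
\end{remark}

\section{Example}\label{sec4}
Consider the Euler--Bernoulli beam $\rho\,\phi_{tt}+(EI\phi'')''=0$ on $(0,1)$, where $\phi$ is the real-valued displacement and $\rho,EI$ are positive Lipschitz functions on $[0,1]$. It has the form \eqref{sys} with $P_1=P_0=0$ and
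\[
x=\begin{bmatrix}\rho\phi_t\\ \phi''\end{bmatrix},\qquad
\HH=\begin{bmatrix}1/\rho&0\\0&EI\end{bmatrix},\qquad
P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
The components of $h=\HH x$ are the velocity and the bending moment, and those of $h'$ are the angular velocity and the shear force. For an arbitrary $F\in\mathbb R^{4\times4}$, take
\[
y=\begin{bmatrix}h(1)\\h(0)\end{bmatrix},\qquad u=\begin{bmatrix}h'(1)\\h'(0)\end{bmatrix}+Fy .
\]
Then $B_1=\sqrt2\operatorname{diag}(P_2^{-1},P_2^{-1})$ and $C_1=0$. By Theorem~\ref{main} the system is well-posed and regular with feedthrough term zero, even if $F$ feeds energy into the beam. If $u$ and $y$ are interchanged, then $B_1=0$ and the system is not well-posed.

The term added to the energy in Proposition~\ref{key} is here
\[
\langle x,Sx\rangle=2\int_0^1q\,(x_1Jx_2-x_2Jx_1)\,d\zeta .
\]
For $k=0$ the first product would be $q\rho\phi_t(\phi'-\phi'(0))$, in which one recognizes the classical multiplier $q\phi'$. Taking $k$ large keeps the modified energy positive, however large $q$ must be to compensate for $F$.

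\section{Conclusion and perspectives}\label{sec5}
Under Assumption~\ref{ass} with $m=2n$, the matrix criterion of \cite{EJZ}, regularity and the feedthrough formula all follow from inequality \eqref{diss}. The proof also gives an explicit storage function: by \eqref{scat}, each of these well-posed systems is scattering passive for the inner product $\langle\cdot,Q\,\cdot\rangle$, after a shift of $\A$ and a scaling of input and output. It would be interesting to know whether a similar construction works for differential operators of order higher than two.

\begin{thebibliography}{99}

\bibitem{Aug} B.~Augner, \emph{Well-posedness and stability of linear port-Hamiltonian systems with nonlinear boundary feedback}, arXiv:1506.02921 (the numbering cited is that of this version); journal version in SIAM J. Control Optim., 57 (2019), pp.~1818--1844.

\bibitem{CDKP} G.~Chen, M.~C. Delfour, A.~M. Krall, and G.~Payre, \emph{Modeling, stabilization and control of serially connected beams}, SIAM J. Control Optim., 25 (1987), pp.~526--546.

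\bibitem{CZ} R.~Curtain and H.~Zwart, \emph{Introduction to Infinite-Dimensional Systems Theory: A State-Space Approach}, Springer, 2020.

\bibitem{EJP} B.~Elghazi, B.~Jacob, and C.~Prieur, \emph{Input-to-state stability of second-order port-Hamiltonian systems under nonlinear dynamic boundary feedback}, arXiv:2609.39948, 2026.

\bibitem{EJZ25} B.~Elghazi, B.~Jacob, and H.~Zwart, \emph{Well-posedness of a class of infinite-dimensional port-Hamiltonian systems with boundary control and observation}, arXiv:2501.16862, 2025.

\bibitem{EJZ} B.~Elghazi, B.~Jacob, and H.~Zwart, \emph{Well-posedness and controllability of hyperbolic boundary control systems on a one-dimensional spatial domain}, arXiv:2601.01634, 2026.

\bibitem{Fat} H.~O. Fattorini, \emph{Boundary control systems}, SIAM J. Control, 6 (1968), pp.~349--385.

\bibitem{JZ} B.~Jacob and H.~Zwart, \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}, Birkh\"auser, 2012.

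\bibitem{Kre} H.-O. Kreiss, \emph{Initial boundary value problems for hyperbolic systems}, Comm. Pure Appl. Math., 23 (1970), pp.~277--298.

\bibitem{LZM} Y.~Le~Gorrec, H.~Zwart, and B.~Maschke, \emph{Dirac structures and boundary control systems associated with skew-symmetric differential operators}, SIAM J. Control Optim., 44 (2005), pp.~1864--1892.

\bibitem{Paz} A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{Sal} D.~Salamon, \emph{Infinite dimensional linear systems with unbounded control and observation: a functional analytic approach}, Trans. Amer. Math. Soc., 300 (1987), pp.~383--431.

\bibitem{Sta} O.~J. Staffans, \emph{Passive and conservative continuous-time impedance and scattering systems. Part I: Well-posed systems}, Math. Control Signals Systems, 15 (2002), pp.~291--315.

\bibitem{Wei} G.~Weiss, \emph{Regular linear systems with feedback}, Math. Control Signals Systems, 7 (1994), pp.~23--57.

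\bibitem{ZLMV} H.~Zwart, Y.~Le~Gorrec, B.~Maschke, and J.~Villegas, \emph{Well-posedness and regularity of hyperbolic boundary control systems on a one-dimensional spatial domain}, ESAIM Control Optim. Calc. Var., 16 (2010), pp.~1077--1093.

\end{thebibliography}

\end{document}
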